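\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\cro}{cr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ft}{\mathfrak t}

\begin{document}
\title[Perturbations of arbitrary rank]{Block diagonal perturbations of arbitrary rank\\ of the chiral Gaussian unitary ensemble}
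\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the joint eigenvalue distribution of the chiral GUE under a block diagonal Hermitian or anti-Hermitian perturbation of any rank and signature. Unless both blocks are scalar, its density is a Gaussian times an explicit piecewise polynomial. The underlying formula for the eigenvalue law also holds for the chiral GOE with even block sizes and for the chiral GSE, if the perturbation is a real, respectively quaternionic, anti-Hermitian matrix or $i$ times such a matrix.
\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be an $m\times n$ matrix of independent standard complex normal variables, so that $\E|X_{11}|^2=1$. The matrix
\[
H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}
\]
is drawn from the chiral Gaussian unitary ensemble (chGUE). For Hermitian matrices $A$ and $B$ of sizes $m$ and $n$, put $\Gamma=A\oplus B$ and
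\begin{equation}\label{eq:model}
H_t=H+t\Gamma=\begin{pmatrix}tA&X\\X^*&tB\end{pmatrix}.
\end{equation}
The perturbation is Hermitian for $t=1$ and anti-Hermitian for $t=i$. The two blocks can be exchanged, so we assume $1\le m\le n$ and write $\nu=n-m$, $N=m+n$. We take $\Gamma$ deterministic. A random $\Gamma$ independent of $X$ is handled by conditioning.

Alpan and Kozhan \cite[Theorems 6.1 and 7.1]{AK} found the joint eigenvalue density of \eqref{eq:model} when $\Gamma$ has rank one. In \cite{AK2} they ask whether non-Hermitian perturbations of rank at least two of the classical ensembles have eigenvalue densities that can be written in elementary functions. For the chGUE we remove the restriction on the rank and answer this question affirmatively. Both blocks may be nonzero, and they may be indefinite and have repeated eigenvalues.

The main results are Theorem~\ref{th:law}, which gives the law of the spectrum, and Theorem~\ref{th:density}, which gives its density when $A$ and $B$ are not both scalar. Theorems~\ref{th:herm} and~\ref{th:nonherm} contain the simpler formulas for $B=0$. Theorem~\ref{th:pf} shows that a particular random Hermitian perturbation of each rank leads to a Pfaffian point process. Its rank one case settles a point left open in \cite[Section 6]{AK}.

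We replace the Jacobi matrices of \cite{AK} by a model with $m$ diagonal blocks of size two and one of size $\nu$ (Section~\ref{s:models}). Fourier analysis shows that for real $t$ the spectrum of this model, taken with a signed weight, has the law of the spectrum of $H_t$. Since the eigenvalues stay in a strip (Section~\ref{s:location}), this identity can be continued to $t=i$ (Section~\ref{s:law}). The densities then require only $2\times2$ Jacobians (Sections~\ref{s:jac}--\ref{s:nonherm}).

Theorem~\ref{th:law} also covers the chGOE with even block sizes and the chGSE, provided $i\Gamma$ is real, respectively quaternionic. For $\beta=1,4$ this is a different class of perturbations from that of \cite{AK}, where $\Gamma$ itself is real or quaternionic. We do not treat that class, nor the general $\beta>0$ allowed in \cite{AK}.

Rank one perturbations of other ensembles are studied in \cite{Koz} and surveyed in \cite{For}. For the GUE, Fyodorov and Khoruzhenko \cite{FK} treated anti-Hermitian perturbations of higher rank by means of the Harish-Chandra--Itzykson--Zuber integral.

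When $A$ and $B$ are GUE matrices, \eqref{eq:model} is the random matrix model of the Wilson Dirac operator. Its joint density is due to Akemann and Nagao \cite{AN} for $t=1$ and to Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ} for $t=i$. See \cite{AKMV} for Gaussian antisymmetric blocks. A sum over pairings of the eigenvalues is already present in these Gaussian cases.

The reverse problem of fixing the spectrum and finding the law of the diagonal blocks belongs to the theory of projections of coadjoint orbits, developed by Heckman \cite{Hec} and by Duflo, Heckman and Vergne \cite{DHV}. Our Proposition~\ref{pr:int} is close in spirit to that work and rests on the same tool, Harish-Chandra's formula \cite{HC}.

\section{Block diagonal matrix models}\label{s:models}

\subsection{The three ensembles}
For $\beta=1,2,4$ let $\mathbb A$ be, respectively, the real $2\times2$ matrices, the field $\C$, and the quaternions realized as complex $2\times2$ matrices. Sizes and indices of matrices refer to entries of this size. Traces, adjoints and eigenvalues are those of the underlying complex matrix. Let $X$ be an $m\times n$ matrix over $\mathbb A$ with density proportional to $e^{-\tr XX^*}$. In particular, for $\beta=1$ it is a real Gaussian matrix with $2m$ rows and $2n$ columns.

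Let $G_k$ be $SO(2k)$, $U(k)$ or $Sp(k)$, respectively. Let $\fg_k$ be $i$ times its Lie algebra, that is, the space of Hermitian $M$ for which $iM$ is a $k\times k$ matrix over $\mathbb A$. Throughout, $H_t$ is given by \eqref{eq:model} with
\begin{equation}\label{eq:adm}
A\in\fg_m,\qquad B\in\fg_n .
\end{equation}
For $\beta=2$ this says only that $A$ and $B$ are Hermitian. Conjugation by $\mathbf 1_m\oplus(-i)\mathbf 1_n$ fixes $\Gamma$ and turns $H$ into
\begin{equation}\label{eq:xi}
\xi=\begin{pmatrix}0&iX\\-iX^*&0\end{pmatrix}\in\fg_N .
\end{equation}

\subsection{The model}
Let $U\in G_m$ and $V\in G_n$ be Haar distributed, with $U,V,X$ independent. Put $\widehat\Gamma=UAU^*\oplus VBV^*$. Partition the indices into
\[
I_j=\{j,m+j\}\quad(1\le j\le m),\qquad I_0=\{2m+1,\dots,N\}.
\]
Let $P$ be the map that replaces by zero all entries outside the blocks $I_j\times I_j$, and define
\[
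M_t=P(H+t\widehat\Gamma),\qquad \sigma=\tr\Gamma^2-\tr(P\widehat\Gamma)^2 .
\]
The blocks of $M_t$ are
\[
\begin{pmatrix}ta_j&X_{jj}\\X_{jj}^*&tb_j\end{pmatrix}\quad(1\le j\le m)\qquad\text{and}\qquad tD,
\]
where $a_j=(UAU^*)_{jj}$, $b_j=(VBV^*)_{jj}$, and $D$ is the lower right $\nu\times\nu$ corner of $VBV^*$.

\subsection{The weight}
Let $M$ be either $M_t$ or an element of $P\fg_N$. Write the characteristic polynomial of its block $I_j\times I_j$ as $q_j(z)$ if $\beta=2$ and as $q_j(z^2)$ if $\beta=1,4$. The latter is possible because elements of $\fg_k$ then have even characteristic polynomials. By \eqref{eq:xi} this applies to the blocks of $M_t$ for real $t$, and hence for all $t$.

In all cases $q_1,\dots,q_m$ are quadratic and $\deg q_0=\nu$. Set
\[
\cR(M)=\prod_{0\le j<k\le m}\Res(q_j,q_k),\qquad c=\E\,\cR(M_0),
\]
where $\Res(p,q)$ is the product of all differences between a zero of $p$ and a zero of $q$. The function $\cR$ is a polynomial in the entries of $M$.

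We write $\Delta(x)=\prod_{j<k}(x_j-x_k)$. For $\beta=2$ the variables $w_j=|X_{jj}|^2$ are independent standard exponentials, and $\cR(M_0)=\Delta(w)^2\prod_j(-w_j)^\nu$. The Laguerre case of Selberg's integral gives
\begin{equation}\label{eq:c}
c=(-1)^{m\nu}\,m!\,Z,\qquad Z=\prod_{j=1}^m(j-1)!\,(j+\nu-1)!\qquad(\beta=2).
\end{equation}

\section{Location of the eigenvalues}\label{s:location}

\begin{proposition}\label{pr:strip}
For $t\in\C$, each eigenvalue $z$ of $H_t$ or $M_t$ satisfies $|\Im z|\le|\Im t|\,\|\Gamma\|$. For $t=i$ both spectra, counted with multiplicity, are invariant under $z\mapsto-\bar z$.
\end{proposition}

\begin{proof}
If $H_tu=zu$ and $\|u\|=1$, then $\Im z=(\Im t)\,u^*\Gamma u$. For $J=\mathbf 1_m\oplus(-\mathbf 1_n)$ we have $JH_iJ=-H_i^*$. The matrix $M_t$ is also of the form \eqref{eq:model}, and $\|P\widehat\Gamma\|\le\|\Gamma\|$.
\end{proof}

We regard spectra as multisets of a fixed cardinality. Let $\Omega_1$ be the space of real ones. Let $\Omega_i$ be the space of those that lie in $|\Im z|\le\|\Gamma\|$ and are invariant under $z\mapsto-\bar z$. For $\theta\in\R$ put $e_\theta(\{z_k\})=\sum_ke^{i\theta z_k}$.

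\begin{proposition}\label{pr:det}
Let $t\in\{1,i\}$. A finite complex Borel measure on $\Omega_t$ is determined by the integrals of the products $e_{\theta_1}\cdots e_{\theta_k}$, where $k\ge0$ and $\theta_j\in\R$.
\end{proposition}

\begin{proof}
The functions $e_\theta$ are bounded and continuous on $\Omega_t$. We have $\overline{e_\theta}=e_{-\theta}$ on $\Omega_1$ and $\overline{e_\theta}=e_\theta$ on $\Omega_i$. The products therefore span a unital algebra closed under conjugation.

The values of $e_\theta$ for rational $\theta$ determine all its derivatives at $\theta=0$, hence all power sums, hence the multiset. A countable family of continuous functions that separates the points of a Polish space generates its Borel $\sigma$-algebra. The functional monotone class theorem completes the proof.
\end{proof}

\section{The law of the spectrum}\label{s:law}

Give $\fg=\fg_N$ the inner product $\tr(SM)$. Let $\fk=\fg_m\oplus\fg_n$, $\fp=\fk^\perp$ and $\fl=P\fg$. Then $P$ is the orthogonal projection onto $\fl$, and $\fl=(\fk\cap\fl)\oplus(\fp\cap\fl)$. The spaces $\fg$, $\fk$, $\fl$ and $\fk\cap\fl$ correspond to the compact connected groups
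\[
G_N,\qquad G_m\times G_n,\qquad G_2^m\times G_\nu,\qquad G_1^{2m}\times G_\nu .
\]
We write $\doteq$ for equality up to a nonzero factor that depends only on $\beta,m,n$.

\begin{proposition}\label{pr:int}
For every $\Gamma\in\fk$ and every $G_N$-invariant Schwartz function $\Phi$ on $\fg$,
\begin{equation}\label{eq:int}
\int_{\fp}\Phi(\Gamma+\eta)\,d\eta\doteq\E\int_{\fp\cap\fl}(\cR\Phi)(P\widehat\Gamma+\eta)\,d\eta .
\end{equation}
\end{proposition}

\begin{proof}
The four spaces share the Cartan subspace $\ft=\{s_1E\oplus\dots\oplus s_NE:s\in\R^N\}$, where $E=1$ for $\beta=2$ and $E=\left(\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right)$ otherwise. Let $(\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_n)$ be $(s_j)_j$ for $\beta=2$ and $(s_j^2)_j$ otherwise, and let $\mu'=(\mu_{m+1},\dots,\mu_n)$. Put $\chi=\prod_js_j$ for $\beta=4$ and $\chi=1$ otherwise. Up to constants, the products of the positive roots are
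\begin{align*}
\Pi_\fg&=\chi\Delta(\lambda,\mu),&\Pi_\fk&=\chi\Delta(\lambda)\Delta(\mu),\\
\Pi_\fl&=\chi\Delta(\mu')\prod_{j=1}^m(\lambda_j-\mu_j),&\Pi_{\fk\cap\fl}&=\chi\Delta(\mu').
\end{align*}
The polynomial $\cR$ on $\fl$ is invariant under $G_2^m\times G_\nu$, and $\cR\,\Pi_\fl=\pm\Pi_\fg$ on $\ft$.

Let $\mathfrak a$ be any of the four spaces, $\Psi$ an invariant Schwartz function on it, and $\cF_{\mathfrak a}\Psi(S)=\int_{\mathfrak a}\Psi(M)e^{-i\tr SM}dM$. We use two classical identities:
\begin{equation}\label{eq:HC}
\int_{\mathfrak a}\Psi\doteq\int_\ft\Pi_{\mathfrak a}^2\Psi,\qquad\qquad
\Pi_{\mathfrak a}\,\cF_{\mathfrak a}\Psi\doteq\cF_\ft(\Pi_{\mathfrak a}\Psi)\ \text{ on }\ft .
\end{equation}
The first is Weyl's integration formula and the second is Harish-Chandra's \cite{HC}. Applying the second to $\fl$ and to $\fg$, we find on $\ft$ that
\[
\Pi_\fl\,\cF_\fl(\cR\Phi)\doteq\cF_\ft(\Pi_\fg\Phi)\doteq\Pi_\fg\,\cF_\fg\Phi\doteq\Pi_\fl\,\cR\,\cF_\fg\Phi .
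\]
By continuity and invariance,
\begin{equation}\label{eq:descent}
\cF_\fl(\cR\Phi)\doteq\cR\,\cF_\fg\Phi\quad\text{on all of }\fl .
\end{equation}

Define a $G_m\times G_n$-invariant Schwartz function on $\fk$ by
\[
\Theta(S)=\cF_\fg\Phi(S)\;\E e^{i\tr S\widehat\Gamma}.
\]
Fourier inversion on $\fk$, averaging over $G_m\times G_n$, and \eqref{eq:HC} give
\begin{equation}\label{eq:left}
\int_\fp\Phi(\Gamma+\eta)\,d\eta\doteq\int_\fk\cF_\fg\Phi(S)\,e^{i\tr S\Gamma}dS=\int_\fk\Theta\doteq\int_\ft\Pi_\fk^2\,\Theta .
\end{equation}
For $S\in\fl$ we have $\tr(S\,P\widehat\Gamma)=\tr S\widehat\Gamma$. So Fourier inversion on $\fk\cap\fl$ and \eqref{eq:descent} give
\begin{equation}\label{eq:right}
\E\int_{\fp\cap\fl}(\cR\Phi)(P\widehat\Gamma+\eta)\,d\eta\doteq\int_{\fk\cap\fl}\cR\,\Theta\doteq\int_\ft\cR\,\Pi_{\fk\cap\fl}^2\,\Theta .
\end{equation}

The function $\Theta$ is symmetric in $s_{m+1},\dots,s_N$. In the last integral we may therefore average the polynomial
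\[
\cR\,\Pi_{\fk\cap\fl}^2=\pm\chi^2\Delta(\lambda,\mu)\,\frac{\Delta(\mu')}{\prod_{j\le m}(\lambda_j-\mu_j)}
\]
over the permutations of these variables. The factor $\Delta(\lambda,\mu)$ is antisymmetric, and
\[
\sum_{\pi\in S_n}\sgn\pi\,\frac{\Delta(\mu_{\pi(m+1)},\dots,\mu_{\pi(n)})}{\prod_{j\le m}(\lambda_j-\mu_{\pi(j)})}
=\pm\nu!\,\frac{\Delta(\lambda)\Delta(\mu)}{\prod_{j\le m,\,k\le n}(\lambda_j-\mu_k)} .
\]
Indeed, the sum is $\pm\nu!$ times the Cauchy--Vandermonde determinant with rows $((\lambda_j-\mu_k)^{-1})_k$, $j\le m$, and $(\mu_k^p)_k$, $0\le p<\nu$. The average is thus $\pm\frac{\nu!}{n!}\Pi_\fk^2$. Comparing \eqref{eq:left} and \eqref{eq:right} proves \eqref{eq:int}.
\end{proof}

\begin{theorem}\label{th:law}
Let $\beta\in\{1,2,4\}$, let $A,B$ satisfy \eqref{eq:adm}, and let $t\in\{1,i\}$. Then $c\ne0$, and for every bounded Borel function $F$ of the spectrum,
\begin{equation}\label{eq:law}
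\E F(H_t)=\frac1c\,\E\Big[e^{t^2\sigma/2}\,\cR(M_t)\,F(M_t)\Big].
\end{equation}
\end{theorem}

\begin{remarks}
1. The weight on the right need not be positive.

2. The eigenvalues of $M_t$ are those of $tD$ together with those obtained by solving the $m$ quadratic equations $q_j=0$.
\end{remarks}

\begin{proof}
First let $t$ be real and $F(M)=\prod_{j=1}^k\tr e^{i\theta_jM}$. By Duhamel's formula every derivative of $F$ is bounded on $\fg$. Hence $\Phi(M)=e^{-\tr M^2/2}F(M)$ is an invariant Schwartz function. Apply \eqref{eq:int} to $\Phi$ and $t\Gamma$. By orthogonality, the Gaussian factors on its two sides are
\[
e^{-t^2\tr\Gamma^2/2}\,e^{-\tr\eta^2/2}\qquad\text{and}\qquad e^{-t^2\tr(P\widehat\Gamma)^2/2}\,e^{-\tr\eta^2/2}.
\]
The matrix $\xi$ in \eqref{eq:xi} is a standard Gaussian vector in $\fp$, and $P\xi$ is one in $\fp\cap\fl$. The conjugation that leads to \eqref{eq:xi} changes neither $F$ nor $\cR$. Therefore
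\[
\E F(H_t)\doteq\E\big[e^{t^2\sigma/2}\,\cR(M_t)F(M_t)\big].
\]
Taking $t=0$ and $F=1$ shows that $c\ne0$ and that the constant is $1/c$.

Now let $t$ be complex, with the same $F$. Both integrands in \eqref{eq:law} are entire in $t$. For $t$ in a compact set, $F(H_t)$ and $F(M_t)$ are uniformly bounded by Proposition~\ref{pr:strip}. Also $0\le\sigma\le\tr\Gamma^2$, and $|\cR(M_t)|$ is bounded by a polynomial in $\|X\|$. So both sides of \eqref{eq:law} are entire. They agree on $\R$, hence also at $t=i$.

For $t\in\{1,i\}$, each side of \eqref{eq:law} is the integral of $F$ against a finite complex measure on $\Omega_t$. The two measures are equal by Proposition~\ref{pr:det}.
\end{proof}

\section{Jacobians and the joint density}\label{s:jac}

From now on $\beta=2$, and $A$ and $B$ are not both scalar. (If both are, the spectrum is an explicit function of the singular values of $X$.)

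\subsection{The law of the diagonal entries}
Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $B$, and let $\gamma^{(k)}_1\ge\dots\ge\gamma_k^{(k)}$ be those of the lower right $k\times k$ corner of $VBV^*$. These rows interlace, so $\gamma_j\ge\gamma^{(k)}_j\ge\gamma_{j+n-k}$. Call the entry $\gamma_j^{(k)}$ \emph{free} if $\gamma_j>\gamma_{j+n-k}$. The other entries are constant. The interlacing inequalities define the Gelfand--Tsetlin polytope of $B$, which has nonempty interior in the space of free entries. The free entries are uniformly distributed on it \cite{Bar,Def}.

Let $k_\gamma$ be the multiplicity of the eigenvalue $\gamma$ of $B$. The constant entries of row $\nu$ are the zeros of
\[
\omega(\zeta)=\prod_\gamma(\zeta-\gamma)^{\max(k_\gamma-m,\,0)}.
\]
Denote the free entries of this row by $h_1\ge\dots\ge h_\rho$, where $\rho=\nu-\deg\omega$. Then $\det(\zeta-D)=\omega(\zeta)\prod_k(\zeta-h_k)$. Counting zeros with multiplicity, put
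\[
\tau_p=\tr\Gamma^p-\sum_{\omega(\gamma)=0}\gamma^p,\qquad p=1,2 .
\]
Let $g_j=a_j+b_j$. The vector $(g,h)$ lies in the hyperplane $\sum g_j+\sum h_k=\tau_1$. We equip this hyperplane with the measure $\delta(\sum g_j+\sum h_k-\tau_1)\,dg\,dh$, that is, Lebesgue measure in all coordinates but one.

\begin{proposition}\label{pr:f}
Let $t\in\{1,i\}$ and $v\in\R^m$. The law of $(g,h)$ restricted to the event
\begin{equation}\label{eq:event}
t^2\big(v_j-(a_j-b_j)^2\big)>0,\qquad j=1,\dots,m,
\end{equation}
has a density $f_t(g,h;v)$ on the hyperplane. This density is the normalized volume of the part satisfying \eqref{eq:event} of the fibre over $(g,h)$ in the product of the Gelfand--Tsetlin polytopes of $A$ and $B$. For fixed signs of the $v_j$, it is piecewise polynomial in $g$, $h$ and the $|v_j|^{1/2}$.
\end{proposition}

\begin{proof}
The entry $b_j$ is the sum of row $n-j+1$ minus the sum of row $n-j$, and likewise for $a_j$. So $(a,b,h)$ is an affine function of a uniform point in the product of the two polytopes.

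The resulting affine map to $(g,h)$ is onto the hyperplane. Indeed, if $B$ is not scalar, each of the rows $1,\dots,n-1$ has a free entry. Then $h$ and the sums of the rows $\nu+1,\dots,n-1$ can be varied independently, and these $m+\rho-1$ quantities parametrize the hyperplane when $a$ is fixed. If $B$ is scalar, then $\rho=0$ and the same argument applies to $A$.

Fubini's theorem now expresses the density as the stated volume. The set being measured is a finite disjoint union of polytopes. Their defining inequalities have fixed linear parts, and their constant terms are affine in $g$, $h$ and the $|v_j|^{1/2}$. The volume of such a polytope is piecewise polynomial in the constant terms.
\end{proof}

\subsection{The density}
Let $\mathcal X$ be the space of sets $\zeta$ of $2m+\rho$ distinct complex numbers that are invariant under complex conjugation and have sum $\tau_1$. Counting each set once, equip it with the measure
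\[
d'\zeta=\delta\Big(\sum_k\zeta_k-\tau_1\Big)\prod_{\zeta_k\in\R}d\zeta_k\prod_{\Im\zeta_k>0}2\,d\Re\zeta_k\,d\Im\zeta_k .
\]

A \emph{splitting} $\cS$ of $\zeta$ is a partition into $\rho$ real singletons $h_1>\dots>h_\rho$ and $m$ pairs $\{\zeta_j^+,\zeta_j^-\}$, each either real or complex conjugate. With it we associate
\begin{equation}\label{eq:gv}
g_j=\zeta_j^++\zeta_j^-,\qquad v_j=(\zeta_j^+-\zeta_j^-)^2 .
\end{equation}
Two real pairs \emph{cross} if exactly one point of the first lies between the points of the second. A singleton crosses a real pair if it lies between its points. Let $\cro(\cS)$ be the total number of crossings.

\begin{theorem}\label{th:density}
Let $\beta=2$ and $t\in\{1,i\}$, and let $A,B$ be Hermitian and not both scalar. The spectrum of $t^{-1}H_t$ consists of the zeros of $\omega$ and a random set $\zeta\in\mathcal X$, distributed according to
\begin{multline}\label{eq:density}
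\frac{(-t^2)^{m\nu}}{Z}\,\exp\Big(\frac{t^2}{2}\Big(\tau_2-\sum_k\zeta_k^2\Big)\Big)\,|\Delta(\zeta)|\\
\times\sum_{\cS}(-1)^{\cro(\cS)}\,\frac{\prod_{j=1}^m\omega(\zeta_j^+)\omega(\zeta_j^-)}{\Delta(h)}\,f_t(g,h;v)\;d'\zeta .
\end{multline}
The sum runs over the splittings of $\zeta$, and $Z$ is given by \eqref{eq:c}.
\end{theorem}

\begin{remarks}
1. The quotient $|\Delta(\zeta)|/\Delta(h)$ is piecewise polynomial in the real and imaginary parts of the points. By Proposition~\ref{pr:f}, the density is therefore an exponential of a quadratic form times a piecewise polynomial.

2. The case $m\le n$ of \cite{AK} corresponds to $B=0$. Their case $m\ge n+1$ corresponds to $A=0$, after the blocks are exchanged.
\end{remarks}

\begin{proof}
We evaluate the right side of \eqref{eq:law}. Since $t^4=1$, the spectrum of $t^{-1}M_t$ consists of the zeros of $\omega$, the points $h_k$, and the zeros $\zeta_j^\pm$ of
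\[
p_j(\zeta)=(\zeta-a_j)(\zeta-b_j)-t^2w_j .
\]
In the notation \eqref{eq:gv} we have $g_j=a_j+b_j$ and $v_j=(a_j-b_j)^2+4t^2w_j$.

For fixed $U$ and $V$, change variables from $w$ to $v$. Then $dw=4^{-m}dv$, and the conditions $w_j>0$ become \eqref{eq:event}. The identity $\tr M_t^2=t^2(\tr\Gamma^2-\sigma)+2\sum w_j$ shows that
\[
e^{t^2\sigma/2}\,e^{-\sum w_j}=e^{t^2(\tau_2-\sum\zeta_k^2)/2}.
\]
This factor depends only on $(g,h,v)$, and so do $\cR(M_t)$ and $F(M_t)$. By Proposition~\ref{pr:f},
\begin{equation}\label{eq:mid}
\E F(H_t)=\frac1c\int F\,\cR\,e^{t^2(\tau_2-\sum\zeta_k^2)/2}f_t(g,h;v)\,
\delta\Big(\sum_k\zeta_k-\tau_1\Big)\,dh\prod_{j=1}^m\frac{dg_j\,dv_j}{4}.
\end{equation}

For a real pair $\zeta^+>\zeta^-$ and for a conjugate pair $\zeta^\pm=x\pm iy$ with $y>0$, we have respectively
\[
\tfrac14\,dg\,dv=|\zeta^+-\zeta^-|\,d\zeta^+d\zeta^-,\qquad
\tfrac14\,dg\,dv=|\zeta^+-\zeta^-|\cdot2\,dx\,dy .
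\]
Next, for $1\le j<k\le m$ we have $\Res(q_j,q_k)=p_k(\zeta_j^+)p_k(\zeta_j^-)$. This number is real, and it is negative exactly when both pairs are real and cross. For $1\le j\le m$,
\[
\Res(q_0,q_j)=t^{2\nu}\,\omega(\zeta_j^+)\omega(\zeta_j^-)\prod_{k=1}^\rho p_j(h_k),
\]
and $p_j(h_k)<0$ exactly when $h_k$ crosses the $j$th pair. Consequently
\[
\cR(M_t)\prod_{j=1}^m|\zeta_j^+-\zeta_j^-|
=t^{2m\nu}(-1)^{\cro(\cS)}\,\frac{|\Delta(\zeta)|}{\Delta(h)}\prod_{j=1}^m\omega(\zeta_j^+)\omega(\zeta_j^-).
\]

Outside a null set, the points $(g,h,v)$ correspond bijectively to sets $\zeta\in\mathcal X$ together with a splitting and a numbering of its pairs. The pairs $(a_j,b_j)$ are exchangeable given $D$, so the $m!$ numberings contribute equally. Substituting into \eqref{eq:mid} and using \eqref{eq:c} gives \eqref{eq:density}.
\end{proof}

\subsection{One nonzero block}\label{ss:one}
Let $B=0$ and let $A$ be nonscalar. Then $\omega(\zeta)=\zeta^\nu$, $\rho=0$ and $\tau_p=\tr A^p$. Let $f_A$ be the density of the diagonal of $UAU^*$ on the hyperplane $\sum g_j=\tr A$, known as the Duistermaat--Heckman density. For example, if $A$ has rank one and trace $l>0$, the diagonal is uniform on a simplex, so
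\begin{equation}\label{eq:rankone}
f_A(g)=(m-1)!\,l^{1-m}\prod_j\mathbf 1(g_j>0).
\end{equation}

Now $a_j-b_j=g_j$ and $v_j-g_j^2=-4\zeta_j^+\zeta_j^-$. Therefore
\begin{equation}\label{eq:one}
(-t^2)^{m\nu}f_t(g;v)\prod_{j}\omega(\zeta_j^+)\omega(\zeta_j^-)
=f_A(g)\prod_{k=1}^{2m}|\zeta_k|^\nu\prod_{j=1}^m\mathbf 1(t^2\zeta_j^+\zeta_j^-<0).
\end{equation}

\section{Eigenvalues for Hermitian perturbations}\label{s:herm}

For $y_1>\dots>y_m$, let $\mathrm{Horn}_{y,A}(dx)$ be the law of the decreasingly ordered spectrum of $\operatorname{diag}(y)+UAU^*$.

\begin{theorem}\label{th:herm}
Let $\beta=2$ and $B=0$, and let $A$ be Hermitian and nonscalar. Almost surely the spectrum of $H+\Gamma$ consists of $\nu$ zeros and the points $z=(x_1,\dots,x_m,-y_1,\dots,-y_m)$, where
\[
x_1>\dots>x_m>0,\qquad y_1>\dots>y_m>0 .
\]
\begin{enumerate}[$(i)$]
\item These points are distributed according to
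\begin{equation}\label{eq:herm}
\frac{e^{\tr A^2/2}}{Z}\prod_{k=1}^{2m}|z_k|^\nu e^{-z_k^2/2}\,|\Delta(z)|
\sum_{\pi\in S_m}\sgn\pi\;f_A\big(x_1-y_{\pi(1)},\dots,x_m-y_{\pi(m)}\big)\,d'z .
\end{equation}
\item On the same region, this law equals
\[
\frac{e^{\tr A^2/2}}{Z}\prod_{j=1}^m(x_jy_j)^\nu e^{-(x_j^2+y_j^2)/2}\prod_{j,k=1}^m(x_j+y_k)\;\Delta(y)^2\;\mathrm{Horn}_{y,A}(dx)\,dy .
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
1. In the case \eqref{eq:rankone}, the sum in \eqref{eq:herm} is $(m-1)!\,l^{1-m}\det[\mathbf 1(x_j>y_k)]$. Almost everywhere, this determinant is the indicator of $x_1>y_1>x_2>\dots>x_m>y_m$. Rescaling the matrix by $\sqrt2$ recovers \cite[Theorem 6.1(i)]{AK} for $\beta=2$.

2. By (ii), in higher rank the role of this interlacing is played by the condition in Horn's problem: $A$ must be the difference of two Hermitian matrices with spectra $x$ and $y$.
\end{remarks}

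\begin{proof}
(i) Insert \eqref{eq:one} with $t=1$ into \eqref{eq:density}. The only splittings that contribute are those into pairs $\{x_j,-y_{\pi(j)}\}$. The pairs with indices $j<k$ cross exactly when $\pi(j)>\pi(k)$. Hence $(-1)^{\cro(\cS)}=\sgn\pi$.

(ii) By the formula of Dooley, Repka and Wildberger \cite{DRW}, the measure $\mathrm{Horn}_{y,A}$ has density
\[
\frac{\Delta(x)}{\Delta(y)}\sum_{\pi\in S_m}\sgn\pi\;f_A\big(x_1-y_{\pi(1)},\dots,x_m-y_{\pi(m)}\big)
\]
on the ordered part of the hyperplane $\sum x_j=\sum y_j+\tr A$. It remains to note that $|\Delta(z)|=\Delta(x)\Delta(y)\prod_{j,k}(x_j+y_k)$.
\end{proof}

We now make the perturbation random. Fix an integer $r\ge1$ and write $u_+^{r-1}=u^{r-1}\mathbf 1(u>0)$. For $z,z'\in\R$ and $1\le j,k\le2m$ define
\begin{gather*}
\epsilon(z,z')=\tfrac12(\sgn z-\sgn z')\,(z+z')_+^{r-1},\qquad \phi_j(z)=z^{j-1}|z|^\nu e^{-z^2/2},\\
\psi_j(z)=\int_\R\epsilon(z,z')\phi_j(z')\,dz',\qquad T_{jk}=\int_\R\phi_j(z)\psi_k(z)\,dz .
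\end{gather*}

\begin{theorem}\label{th:pf}
Let $\beta=2$, $m\ge2$, $B=0$ and $A=YY^*$. Here $Y\in\C^{m\times r}$ is independent of $X$ and has density proportional to $e^{-\tr(YY^*)^2/2}$. On the region of Theorem~\ref{th:herm}, the nonzero eigenvalues of $H+\Gamma$ have Lebesgue density proportional to
\begin{equation}\label{eq:pf}
\prod_{k=1}^{2m}|z_k|^\nu e^{-z_k^2/2}\;|\Delta(z)|\,\det\big[(x_j-y_k)_+^{r-1}\big]_{j,k=1}^m .
\end{equation}
The matrix $T$ is invertible, and the $p$-point correlation function of these eigenvalues is $\Pf[K(z_j,z_k)]_{j,k=1}^p$, where
\[
K(z,z')=\sum_{j,k=1}^{2m}(T^{-1})_{kj}
\begin{pmatrix}\phi_j(z)\phi_k(z')&\phi_j(z)\psi_k(z')\\ \psi_j(z)\phi_k(z')&\psi_j(z)\psi_k(z')\end{pmatrix}
-\begin{pmatrix}0&0\\0&\epsilon(z,z')\end{pmatrix}.
\]
\end{theorem}

\begin{remarks}
1. For $r=1$ the variable $\tr A$ is $\chi_m$-distributed. After rescaling, this is the $\beta=2$, $m\le n$ ensemble at the end of \cite[Section 6]{AK}, where the configuration space is noted as an obstacle to finding a Pfaffian structure.

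2. In general $A$ has rank $\min(r,m)$ almost surely.
\end{remarks}

\begin{proof}
Average \eqref{eq:herm} over $A$, applying Tonelli's theorem to each $\pi$ separately. The factor $e^{\tr A^2/2}$ cancels the density of $Y$, and Lebesgue measure is invariant under $Y\mapsto UY$. So the measure
\[
\E\Big[e^{\tr A^2/2}f_A(g)\,\delta\Big(\sum g_j-\tr A\Big)\Big]dg
\]
is a constant times the image of $dY$ under $Y\mapsto(\sum_k|Y_{jk}|^2)_{j\le m}$. This image is proportional to $\prod_j(g_j)_+^{r-1}dg$. Each of the $m!$ resulting terms is integrable, and their signed sum is \eqref{eq:pf}.

The function $\det[\phi_j(z_k)]\,\Pf[\epsilon(z_j,z_k)]$ on $\R^{2m}$ is symmetric. Almost everywhere it vanishes unless exactly $m$ of the variables are positive. At $z=(x,-y)$ the Pfaffian is $(-1)^{m(m-1)/2}\det[(x_j-y_k)_+^{r-1}]$, and $\Delta(z)$ has constant sign on our region. Thus this function is a nonzero multiple of the density of the unordered eigenvalues.

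By de Bruijn's formula its integral is $(2m)!\Pf T$, so $T$ is invertible. A theorem of Rains \cite[Theorem 1.1]{Rai} says that a density of this form with invertible $T$ has the stated correlation functions.
\end{proof}

\section{Eigenvalues for non-Hermitian perturbations}\label{s:nonherm}

Write a set of $2m$ distinct points that is symmetric about the imaginary axis as
\begin{equation}\label{eq:conf}
\{z_k\}=\{\pm x_j+iy_j:1\le j\le p\}\cup\{iu_1,\dots,iu_{2m-2p}\},
\end{equation}
where $0\le p\le m$, $x_1\ge\dots\ge x_p>0$ and $u_1>\dots>u_{2m-2p}$.

\begin{theorem}\label{th:nonherm}
Let $\beta=2$ and $B=0$, and let $A$ be Hermitian and nonscalar. Almost surely the spectrum of $H+i\Gamma$ consists of $\nu$ zeros and a set \eqref{eq:conf}. On the part of the configuration space with a given $p$, the law of this set is
\begin{multline}\label{eq:nonherm}
\frac{e^{-\tr A^2/2}}{Z}\prod_{k=1}^{2m}|z_k|^\nu e^{-z_k^2/2}\,|\Delta(z)|
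\sum_{\cS}(-1)^{\cro(\cS)}f_A\big(2y_1,\dots,2y_p,(u+u')_{\{u,u'\}\in\cS}\big)\\
\times\delta\Big(2\sum_jy_j+\sum_ku_k-\tr A\Big)\prod_{j=1}^p2\,dx_j\,dy_j\prod_{k=1}^{2m-2p}du_k .
\end{multline}
Here $\cS$ runs over the partitions of $\{u_k\}$ into pairs of numbers of the same sign.
\end{theorem}

\begin{remarks}
1. For $p=m$ there are no purely imaginary eigenvalues, and the sum is the single term $f_A(2y_1,\dots,2y_m)$.

2. In the case \eqref{eq:rankone}, the sum vanishes unless all points lie in the upper half-plane. There it equals $(m-1)!\,l^{1-m}$, because $\sum_\cS(-1)^{\cro(\cS)}=\Pf[\sgn(k-j)]=1$. Rescaling by $\sqrt2$ and integrating over $l$ recovers \cite[Theorem 7.1(i)]{AK} for $\beta=2$.
\end{remarks}

\begin{proof}
Insert \eqref{eq:one} with $t=i$ into \eqref{eq:density} and put $z_k=i\zeta_k$. The points $\zeta_k$ are the numbers $y_j\mp ix_j$ and $u_k$. The exponential factor becomes $e^{-\tr A^2/2}\prod_ke^{-z_k^2/2}$, and $d'\zeta$ becomes the measure in the second line of \eqref{eq:nonherm}.

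Every splitting contains the $p$ conjugate pairs. They have sums $2y_j$, take part in no crossings, and satisfy $\zeta^+\zeta^->0$ automatically. For a real pair, the condition $\zeta^+\zeta^->0$ says that its points have the same sign. This gives \eqref{eq:nonherm}.
\end{proof}

\end{document}
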